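# What Spanning Tree Wavelets Detect: A PageRank Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpnack, Krishnamurthy and Singh test for a signal on a graph by thresholding its coefficients in a Haar basis built on a uniform spanning tree. Their guarantee is a worst case over all signals with a given cut size. We ask which individual signals this test detects. For every signal on every vertex transitive graph with $n$ vertices, we show that the expected largest coefficient equals, up to powers of $\log n$, the largest correlation of the signal with a normalized personalized PageRank vector. The upper bound comes from a square-root cancellation theorem for subtrees of the uniform spanning tree, which holds on all graphs. As a consequence, the test has critical dimension four. On the $k$-dimensional torus, its threshold signal-to-noise ratio for a centered cube of side $s$ is $s^{\max(k-4,0)/2}$ up to logarithms, whereas guarantees based on effective resistance require $s^{(k-1)/2}$.

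## 1 Introduction

The detector of Sharpnack, Krishnamurthy and Singh [21] draws a uniform spanning tree (UST) of a graph, splits it recursively at balancing vertices, and looks for a large coefficient in the resulting Haar basis $B$. Its analysis counts the nonzero coefficients of the signal. Such a count gives a sufficient condition for detection. It cannot tell whether the energy falls on a few coefficients or spreads over many, and this is what decides whether the test succeeds. We determine the size of the largest coefficient, signal by signal.

### 1.1 Contributions

Let $\Delta$ be the graph Laplacian and let $K_q=q(qI+\Delta)^{-1}$. On a $d$-regular graph, $K_q\delta_v$ is the personalized PageRank vector of $v$ with restart probability $q/(q+d)$. Define
$$
\|x\|_{\rm pr}=\sup_{q>0,\ v\in V}\frac{|\langle x,K_q\delta_v\rangle|}{\|K_q\delta_v\|}.
$$
Our main result, Theorem 9, implies that for every vertex transitive graph and every signal $x$,
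$$
(\log n)^{-O(1)}\,\|x\|_{\rm pr}\ \le\ \mathbb E\|Bx\|_\infty\ \le\ (\log n)^{O(1)}\,\|x\|_{\rm pr}.
$$
There is no assumption on the degree, the volume growth or the mixing time.

We first bound the sums of a signal over subtrees of the UST of an arbitrary graph (Section 2), and relate these sums to wavelet coefficients (Section 3). We then prove the matching lower bound and deduce necessary and sufficient conditions for detection (Section 4). For general signals the sufficient condition uses polylogarithmically many trees. For signals such as cubes in a torus, one tree is enough. Finally, we evaluate the threshold on tori and on high-dimensional graphs (Section 5).

### 1.2 Problem Setup

Let $G=(V,E)$ be a connected simple graph with $n\ge8$ vertices and maximum degree $d$. We observe $y=x+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$, and test $H_0:x=0$. We study the power at a fixed signal $x$, unknown to the test, with Euclidean norm $\mu=\|x\|$.

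Write $\ell=\log n$ and $x(A)=\sum_{v\in A}x_v$. The letters $c,C$ denote positive constants, universal unless stated otherwise. The UST is $\mathcal T$, and its maximum degree is $d_{\mathcal T}$. The pseudoinverse of $\Delta$ is $\Delta^\dagger$.

Let $\beta_+(q)$ and $\beta_-(q)$ be the maximum and minimum over $v$ of $\|K_q\delta_v\|$, and let $\kappa=\sup_q\beta_+(q)/\beta_-(q)$. On a vertex transitive graph $\kappa=1$, and we write $\beta=\beta_\pm$. The spectral theorem gives
$$
n^{-1/2}\le\beta_\pm(q)\le\beta_\pm(q')\le (q'/q)\,\beta_\pm(q)\qquad(q\le q').\tag{1}
$$
Letting $q\to\infty$ and $q\to0$ shows that $\|x\|_\infty$ and $|x(V)|/\sqrt n$ are at most $\|x\|_{\rm pr}$.

The random walk $X_t$ crosses each incident edge at rate one. Its hitting time of $S$ is $\tau_S$, and $\zeta_q$ is an independent exponential time of rate $q$. Thus $K_q(u,v)=\mathbb P_u\{X_{\zeta_q}=v\}$.

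A *forest rooted at $R$* is a spanning forest with exactly one vertex of $R$ in each component. Wilson's algorithm [23] samples one uniformly. It starts from $S_0=R$. At step $j$ it runs a walk from a vertex $v_j$ until the walk hits $S_{j-1}$, and adds the loop erasure to obtain $S_j$. The law of the output does not depend on the sequence $v_1,v_2,\dots$, provided the sequence exhausts $V$.

### 1.3 Related Work

The guarantee in [21] requires $\mu/\sigma$ to exceed, by logarithmic factors, the square root of the total effective resistance of the edges across which $x$ changes. The Lovász extended scan statistic [22] improves the logarithms. Fan and Guan [9] use resistance weights as a deterministic substitute for the random tree in estimation. The lower bounds in these papers concern a whole class of signals, and we know of no earlier two-sided description of the wavelet detector at a given signal. On lattices, scans designed for thick clusters succeed at logarithmic signal strength [2]. We find that UST wavelets match this for cubes, up to logarithms, exactly when the dimension is at most four.

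Dimension four is known to be critical for the geometry of the UST [18, 4], and the distribution of mass along high-dimensional USTs is studied in [1]. In planar lattices, a few cuts of the UST approximate a prescribed partition with constant probability [7]. Theorem 1 gives a quantitative opposite in dimensions five and higher.

Our proofs use several existing ideas. The identity relating random rooted forests to $K_q$ is due to Avena and Gaudillière [3] and, in the form we need, to Pilavcı et al. [20]. The argument that makes a walk hit a loop erasure is that of Lyons, Peres and Schramm [15], which we adapt to control hitting times. Upper bounds on intersection probabilities through the squared Green function go back to Fitzsimmons and Salisbury [11]. See [12] for the two-parameter martingale method and [19] for finite transitive chains. Martingales that explore a spanning forest appear in Morris [16].

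## 2 Universal Bound on Subtree Sums

Call $A\subseteq V$ a *cell* of $\mathcal T$ if it is a single vertex, or a subtree joined to the rest of $\mathcal T$ by at most two edges. Put
$$
D_{\mathcal T}(x)=\max_{A\text{ a cell}}\frac{|x(A)|}{\sqrt{|A|}},\qquad
\mathsf N(x)=\min\Big\{\kappa^2\ell\,\|x\|_{\rm pr},\ \ \frac{|x(V)|}{\sqrt n}+d\,\|\Delta^\dagger x\|_\infty\Big\}.
$$

**Theorem 1.** *For every $\alpha>0$ there is $C_\alpha$ such that, for every graph and every $x$, with probability at least $1-n^{-\alpha}$,*
$$
D_{\mathcal T}(x)\le C_\alpha\ell^3\,\mathsf N(x).
$$
*The same bound holds for the maximum of $|x(A)|/\sqrt{|A|}$ over the components of a uniform forest rooted at any fixed nonempty set.*

We will reveal a component by Wilson's algorithm and follow the conditional expectations of $x(A)$ and $|A|$. The main point is that the *square* of an increment of the first is controlled by the *absolute value* of the increment of the second.

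Fix $q>0$. For $\gamma\subseteq V$ let $\operatorname{cap}(\gamma)=\sum_v\mathbb P_v\{\tau_\gamma<\zeta_q\}$. This set function is increasing and subadditive. For $S\ne\emptyset$, set $H_S(v)=\mathbb E_v\tau_S$ and
$$
M(q)=\max_v\mathbb E_v\operatorname{cap}\big(X[0,\zeta_q)\big),\qquad
\Lambda_S(\gamma)=\sup_{s\ge1}\frac{\operatorname{cap}(\gamma\cap\{H_S\le s/q\})}{s}.
$$
The next two lemmas are proved in Appendix A.

**Lemma 2.** *(a) $M(q)\le64\beta_+(q)^2/\beta_-(q)^4$, and $M(d)\le4$.*

*(b) From any starting point, $\mathbb P\{\Lambda_S(X[0,\tau_S))>5iM(q)\}\le 2n\,2^{-i}$ for all integers $i\ge1$.*

**Lemma 3.** *Let $\gamma\subseteq V\setminus S$, let $f:V\to[0,1]$ be harmonic off $S$, and let $u(v)=\mathbb E_v[f(X_{\tau_\gamma});\tau_\gamma<\tau_S]$. Then*
$$
\|(I-K_q)u\|_1^2\le8\Lambda_S(\gamma)\|u\|_1 .
$$

**Proposition 4.** *Let $A$ be the component of $a\in R$ in the uniform forest rooted at $R$. If $x=(I-K_q)z$ and $p\ge\ell$, then*
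$$
\big\|x(A)/\sqrt{|A|}\big\|_{L^p}\le Cp^3\sqrt{M(q)}\,\|z\|_\infty .
$$

*Proof.* Assume $\|z\|_\infty=1$. Since $x(V)=0$, we may assume $|R|\ge2$. Give the vertices independent standard exponential marks, and run Wilson's algorithm in increasing order of marks. The forest is independent of the marks.

Let $\mathcal F_j$ be generated by the marks and the first $j$ walks. Put $\gamma_j=S_j\setminus S_{j-1}$ and $h_j(v)=\mathbb P\{v\in A\mid\mathcal F_j\}$. By Wilson's algorithm, $h_j$ is the harmonic extension of the values of $\mathbf 1_A$ on $S_j$.

Fix $m\ge1$. Let $J$ be the number of marks at most $1/m$, and let $\mathcal N$ be the event that no vertex of $A\setminus\{a\}$ has such a mark. Equivalently, $\mathcal N=\{A\cap S_J=\{a\}\}\in\mathcal F_J$. Given the forest, $\mathcal N$ has probability $e^{-(|A|-1)/m}$. We study the martingale $\mathbf 1_{\mathcal N}\langle x,h_j\rangle$, $J\le j\le n$, which ends at $\mathbf 1_{\mathcal N}x(A)$.

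*Increments.* Set $u_J=h_J$ and $u_j=|h_j-h_{j-1}|$ for $j>J$. The branch $\gamma_j$ is either contained in $A$ or disjoint from it, so $h_j-h_{j-1}$ has one sign. Moreover, $u_j$ has the form in Lemma 3, with $S=S_{j-1}$, $\gamma=\gamma_j$, and $f=1-h_{j-1}$ or $f=h_{j-1}$ respectively. On $\mathcal N$, so does $u_J$, with $S=S_J\setminus\{a\}$, $\gamma=\{a\}$ and $f=1$.

Since $\operatorname{cap}(\{a\})\le M(q)$, on $\mathcal N$ we obtain, for all $j\ge J$,
$$
\langle x,u_j\rangle^2\le\|(I-K_q)u_j\|_1^2\le8\Lambda\|u_j\|_1,\qquad
\Lambda=M(q)\vee\max_j\Lambda_{S_{j-1}}(\gamma_j).\tag{2}
$$
Lemma 2(b) and a union bound over the $n$ walks give $\|\Lambda\|_{L^p}\le CpM(q)$.

*Total variation.* For $w\in A$, let $\pi_w$ be the forest path from $w$ to $a$. Put $Z_J=|A|$. For $j>J$, let $Z_j$ count the $w\in A$ for which $\gamma_j$ meets $\pi_w$. Then $\|u_j\|_1\le\mathbb E[Z_j\mid\mathcal F_j]$ if $j=J$ or $\gamma_j\subseteq A$. The total decrease of $\|h_j\|_1$ is at most its initial value plus its total increase. Hence
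$$
\sum_{j\ge J}\|u_j\|_1\le2\sum_{j\ge J}\mathbb E[Z_j\mid\mathcal F_j].\tag{3}
$$

Let $N_w$ be the number of branches that meet $\pi_w$. The branch $\gamma_j$ can do so only if $v_j\in A$ and $|\pi_{v_j}\cap\pi_w|$ sets a strict record. Given the forest, the order is uniform. The record indicators of a uniform permutation are independent with means $1/i$, so $\mathbb E[2^{N_w}\mid\text{forest}]\le n+1$. It follows that $\|\max_wN_w\|_{L^{2p}}\le Cp$.

The conditional probability of $\mathcal N$ gives $\||A|\mathbf 1_{\mathcal N}\|_{L^{2p}}\le Cpm$. Also $\sum_{j\ge J} Z_j\le|A|(1+\max_wN_w)$. The dual form of Doob's inequality states that $\|\sum_j\mathbb E[Z_j\mid\mathcal F_j]\|_{L^p}\le p\|\sum_jZ_j\|_{L^p}$ for nonnegative variables. Applying it to $\mathbf 1_{\mathcal N}Z_j$ in (3) yields
$$
\Big\|\mathbf 1_{\mathcal N}\sum_{j\ge J}\|u_j\|_1\Big\|_{L^p}\le Cp^3m.\tag{4}
$$

*Conclusion.* For $p\ge2$, the $L^p$ norm of a martingale is at most $p$ times that of its square function, with the initial value included [5]. By (2), (4) and Cauchy–Schwarz,
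$$
\|\mathbf 1_{\mathcal N}x(A)\|_{L^p}\le Cp\,(pM(q))^{1/2}(p^3m)^{1/2}=Cp^3\sqrt{mM(q)}.
$$
Finally, $\mathbb E[|x(A)|^p;|A|\le m]\le e\,\mathbb E|\mathbf 1_{\mathcal N}x(A)|^p$. Sum over the $O(\ell)$ dyadic ranges $m/2<|A|\le m$. ∎

*Proof of Theorem 1.* We first show that, for $A$ as in Proposition 4 and any $x$,
$$
\big\|x(A)/\sqrt{|A|}\big\|_{L^p}\le Cp^3\,\mathsf N(x).\tag{5}
$$
For the second expression in $\mathsf N$, write $x=n^{-1}x(V)\mathbf 1+(I-K_d)z$ with $z=(dI+\Delta)\Delta^\dagger x$. Then use $\|z\|_\infty\le3d\|\Delta^\dagger x\|_\infty$ and $M(d)\le4$.

For the first expression, let $q_i=2^in^{-3}$, and let $i_*$ be the least index with $q_{i_*}\ge n^2$. The identity
$$
K_{2q}-K_q=\tfrac12(I-K_q)K_{2q}\tag{6}
$$
gives
$$
x=x'+\sum_{0\le i<i_*}(I-K_{q_i})z_i,\qquad z_i=\tfrac12K_{2q_i}x,\quad x'=K_{q_0}x+(I-K_{q_{i_*}})x.
$$
The nonzero eigenvalues of $\Delta$ lie in $[n^{-2},n]$. Therefore
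$$
|x'(A)|/\sqrt{|A|}\le\|x'\|\le|x(V)|/\sqrt n+2\|x\|/n\le3\|x\|_{\rm pr}.
$$
By (1) and Lemma 2(a), $\sqrt{M(q_i)}\|z_i\|_\infty\le8\kappa^2\|x\|_{\rm pr}$. Summing the $O(\ell)$ terms proves (5).

Markov's inequality with $p=(\alpha+1)\ell$, and a union bound over $a\in R$, prove the statement about forests. The case $R=V$ bounds the singleton cells deterministically.

Any other cell is a component of a forest obtained by deleting at most two edges of $\mathcal T$. That forest is rooted at some $R$ with $|R|\le3$, and there are at most $n^3$ choices of $(R,a)$. Each such forest lies in at least one and at most $n^4$ spanning trees. For fixed $R$, each spanning tree contains at most $n^2$ forests rooted at $R$. So the failure probability for $\mathcal T$ is at most $n^9$ times the largest failure probability for a rooted forest. Replacing $\alpha$ by $\alpha+9$ finishes the proof. ∎

## 3 Wavelets and Subtree Sums

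We recall the basis of [21]. Given a subtree with at least three vertices, remove a centroid, that is, a vertex whose removal leaves no component with more than half the vertices. Add the centroid to a smallest component. A subtree with two vertices is divided into singletons. List the resulting parts, and halve the list repeatedly. Each split $U=U_1\cup U_2$ contributes the vector
$$
b_U=\sqrt{\frac{|U_1||U_2|}{|U|}}\left(\frac{\mathbf 1_{U_1}}{|U_1|}-\frac{\mathbf 1_{U_2}}{|U_2|}\right).
$$
Then recurse within each part. We also include $\mathbf 1/\sqrt n$, so that these vectors form the rows of an orthogonal matrix $B$. Ties and orderings may be resolved by any rule that does not look at the noise.

The following deterministic lemma is proved in Appendix B.

**Lemma 5.** *For every spanning tree $\mathcal T$:*

*(a) $c\,\ell^{-1}D_{\mathcal T}(x)\le\|Bx\|_\infty\le C\sqrt{d_{\mathcal T}\ell}\;D_{\mathcal T}(x)$ for all $x$.*

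*(b) For every partition $\mathcal P$ of $V$ into subtrees of $\mathcal T$,*
$$
\sum_{A\in\mathcal P}\|B\mathbf 1_A\|_1\le C\ell^2\sum_{A\in\mathcal P}\sqrt{|A|}.
$$

**Remark 6.** The proof also shows that a partition of $\mathcal T$ into $j$ subtrees can be refined into $O(jd_{\mathcal T})$ cells. The projection of $x$ onto functions constant on the parts thus has squared norm at most $Cjd_{\mathcal T}D_{\mathcal T}(x)^2$. So Theorem 1 limits every method that cuts the UST into few pieces, even one that chooses the cuts with knowledge of $x$.

## 4 Uniform Spanning Trees and PageRank

For the lower bound, we express a PageRank vector as an average of normalized indicators of subtrees of $\mathcal T$. We then show that these subtrees are large enough for Lemma 5(b) to be useful.

### 4.1 Random Rooted Forests

For $r>0$, let $\Phi_r$ be a rooted spanning forest drawn with probability proportional to $r^{\#\text{roots}}$. Let $A_u$ be the component of $u$, and define the orthogonal projection $(\Pi x)_u=x(A_u)/|A_u|$. We use three known facts.

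1. Wilson's algorithm samples $\Phi_r$ if $S_0=\emptyset$ and each walk is killed at rate $r$, its last position then becoming a root [3]. Given its root set $R$, the forest is uniform among those rooted at $R$.
2. $\mathbb E\Pi=K_r$ [20, Proposition 2].
3. There is a coupling in which $\Phi_r\subseteq\mathcal T$. Indeed, $\mathcal T$ is the determinantal process of the space of gradients, and the uniform forest rooted at $R$ is that of the gradients of functions constant on $R$. Inclusion of subspaces implies stochastic domination [10; 14, Theorem 6.2].

The next lemma says that components typically have at least about $\beta_+(r)^{-2}$ vertices. Its proof is in Appendix C.

**Lemma 7.** *On any graph, if $w$ is a probability vector with $\|w\|\le2\beta_+(r)$, then*
$$
\Big\|\sum_uw_u|A_u|^{-1/2}\Big\|_{L^2}\le C\ell^2\beta_+(r).
$$

On a vertex transitive graph, each vertex has expected degree less than two in $\mathcal T$. The Chernoff bound for UST edge counts, stated in [21, Section 4.2], therefore gives
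$$
\mathbb P\{d_{\mathcal T}\ge s\}\le n(2e/s)^s\qquad(s\ge2).\tag{7}
$$

**Lemma 8.** *If $G$ is vertex transitive, there are a coupling of $\Phi_r$ and $\mathcal T$ and random variables $W_u\ge0$ such that, for all $u$ and $x$,*
$$
|(\Pi x)_u|\le W_u\,D_{\mathcal T}(x),\qquad\mathbb EW_u\le C\ell^5\beta(r).
$$

*Proof.* Take a coupling with $\Phi_r\subseteq\mathcal T$, and apply an independent uniform automorphism of $G$ to the pair. Define
$$
W_u=\sup\{|x(A_u)|/|A_u|:D_{\mathcal T}(x)\le1\}.
$$
By invariance, $\mathbb EW_u$ does not depend on $u$. Since $|x(A)|\le\|B\mathbf 1_A\|_1\|Bx\|_\infty$, Lemma 5 gives
$$
\frac1n\sum_uW_u\le\frac{C\sqrt{d_{\mathcal T}\ell}}n\sum_A\|B\mathbf 1_A\|_1\le C\ell^{5/2}\sqrt{d_{\mathcal T}}\cdot\frac1n\sum_u|A_u|^{-1/2},
$$
where $A$ runs over the components of $\Phi_r$. Apply Cauchy–Schwarz, the bound $\mathbb Ed_{\mathcal T}\le C\ell$ from (7), and Lemma 7 with $w$ uniform. ∎

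### 4.2 The UST Wavelet Detector

**Theorem 9.** *Let $G$ be vertex transitive. For every signal $x$ and every $\alpha>0$,*
$$
\mathbb P\big\{\|Bx\|_\infty\le C_\alpha\ell^5\|x\|_{\rm pr}\big\}\ge1-n^{-\alpha},\qquad
\mathbb P\big\{\|Bx\|_\infty\ge c\,\ell^{-7}\|x\|_{\rm pr}\big\}\ge c\,\ell^{-14}.
$$
*In particular, $c\,\ell^{-21}\|x\|_{\rm pr}\le\mathbb E\|Bx\|_\infty\le C\ell^5\|x\|_{\rm pr}$.*

*Proof.* The first inequality follows from Theorem 1, Lemma 5(a) and (7). It also gives the upper bound on the expectation, because $\|Bx\|_\infty\le\sqrt n\|x\|_{\rm pr}$ always holds.

For the second, normalize $\|x\|_{\rm pr}=1$, and choose $q,v$ with $|(K_qx)_v|\ge\beta(q)/2$. Identity (6) can be written as $K_q=\frac12K_{2q}K_q+\frac12K_{2q}$. Iterating, with $q_i=2^iq$,
$$
K_q=\sum_{0\le i<j}2^{-i-1}K_{2q_i}K_{q_i}+2^{-j}K_{q_j}.
$$
Take $j=\lceil\log_2(4\sqrt n)\rceil$. The last term contributes at most $1/(4\sqrt n)\le\beta(q)/4$ to $|(K_qx)_v|$. By (1), some $r=q_i$ therefore satisfies
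$$
|(K_{2r}K_rx)_v|\ge\frac{2^i\beta(q)}{2j}\ge\frac{c\,\beta(r)}{\ell}.
$$

Use the coupling of Lemma 8, and put $w=K_{2r}\delta_v$ and $\xi=\langle w,\Pi x\rangle$. Then $w$ is a probability vector with $\|w\|\le2\beta(r)$, and $|\mathbb E\xi|\ge c\beta(r)/\ell$.

Apply Theorem 1 conditionally on the roots of $\Phi_r$. With probability at least $1-1/n$, every component satisfies $|x(A)|\le C\ell^4\sqrt{|A|}$. On the remaining event, $|\xi|\le\|x\|_\infty\le1$. By Lemma 7 and (1),
$$
\mathbb E\xi^2\le C\ell^8\,\mathbb E\Big(\sum_uw_u|A_u|^{-1/2}\Big)^2+\frac1n\le C\ell^{12}\beta(r)^2.
$$

Let $\mathcal E=\{D_{\mathcal T}(x)>c'\ell^{-6}\}$. Use Lemma 8 off $\mathcal E$, and Cauchy–Schwarz on $\mathcal E$, to get
$$
\frac{c\,\beta(r)}\ell\le\mathbb E|\xi|\le\frac{Cc'\beta(r)}\ell+C\ell^6\beta(r)\sqrt{\mathbb P(\mathcal E)}.
$$
For a small enough $c'$, this forces $\mathbb P(\mathcal E)\ge c\ell^{-14}$. Lemma 5(a) completes the proof. ∎

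Now draw $N$ independent trees, and reject $H_0$ when $\max_{j\le N}\|B_jy\|_\infty$ exceeds a threshold. The detector of [21] is the case $N=1$.

**Corollary 10.** *Consider any sequence of vertex transitive graphs and signals with $n\to\infty$.*

*(a) If $\|x\|_{\rm pr}\ge\sigma\ell^8$, the test with $N=\lceil\ell^{15}\rceil$ and threshold $\sigma\sqrt{2\log(Nn^2)}$ has size tending to zero and power tending to one.*

*(b) If $\|x\|_{\rm pr}\le\sigma\ell^{-6}$, then for any $N\le n^{O(1)}$ and any threshold, the difference between power and size tends to zero.*

*Proof.* (a) A union bound shows that the size is at most $1/n$. With probability at least $1-e^{-c\ell}$, some tree has a signal coefficient of absolute value at least $c\sigma\ell$. The threshold is only $O(\sigma\sqrt\ell)$.

(b) With probability $1-o(1)$, the signal moves the statistic by at most $C\sigma/\ell$. By Nazarov's inequality [17], the maximum of $m$ jointly Gaussian standard variables lies in a given interval of length $t$ with probability at most $t(\sqrt{2\log m}+2)$. Apply this given the trees, with $m=2Nn$. ∎

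The next theorem gives a lower bound that holds with high probability for a single tree.

**Theorem 11.** *Let $x\ne0$ and $0<\eta<1$, and suppose that $x^\top(I-K_r)x\le\eta\|x\|^2/4$. If $G$ is vertex transitive, then with probability at least $1-\eta$,*
$$
\|Bx\|_\infty\ge\frac{c\,\eta}{\ell^6\beta_+(r)}\cdot\frac{\|x\|^2}{\|x\|_1}.
$$
*On an arbitrary graph the same holds with $n\|x\|_\infty$ in place of $\|x\|_1$.*

*Proof.* By Markov's inequality, $x^\top\Pi x\ge\|x\|^2/2$ with probability at least $1-\eta/2$. In the transitive case, Lemmas 8 and 5(a) give
$$
x^\top\Pi x\le C\ell\|Bx\|_\infty\sum_u|x_u|W_u.
$$
In general, Lemma 5(b) gives
$$
x^\top\Pi x\le\|x\|_\infty\sum_A|x(A)|\le C\ell^2\|x\|_\infty\|Bx\|_\infty\sum_u|A_u|^{-1/2}.
$$
Bound the final sum in each display by Markov's inequality at level $\eta/2$, using Lemma 8 or Lemma 7. ∎

**Remark 12.** The lower bound in Theorem 9 fails on some irregular graphs. Attach $m$ paths of $m$ vertices to a hub, and let $x$ be the indicator of the hub's neighbors. Every set $U$ in the wavelet construction has $x(U)\le\sqrt{|U|}$, so $\|Bx\|_\infty\le2$. However, $K_1\delta_{\rm hub}$ decreases by a factor between two and three at each step along each path. Hence $\|x\|_{\rm pr}\ge c\sqrt m$.

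## 5 Specific Graph Models

We now evaluate the threshold on two families. The proofs are in Appendix D.

### 5.1 Tori

**Corollary 13.** *Fix $k$, let $G=\mathbb Z_L^k$, and let $Q$ be a cube of side $s\le L/2$. Let $x$ be the positive multiple of $\mathbf 1_Q-(|Q|/n)\mathbf 1$ with norm $\mu$, and put $\mu_*=s^{\max(k-4,0)/2}$. With probability tending to one as $L\to\infty$,*
$$
c_k\,\ell^{-10}\,\mu/\mu_*\le\|Bx\|_\infty\le C_k\,\ell^4\,\mu/\mu_*.
$$

As in Corollary 10, the single-tree detector succeeds if $\mu/\sigma\ge\ell^{11}\mu_*$, and it is powerless if $\mu/\sigma\le\ell^{-5}\mu_*$. Centering the cube affects only the coefficient of the constant vector.

The guarantees in [21, 22] require $\mu/\sigma$ to be at least of order $s^{(k-1)/2}$. Thus in dimensions two, three and four, a polynomial requirement becomes polylogarithmic. From dimension five on, the detector needs a polynomial signal strength. By Remark 6, with high probability even the best partition of the UST then needs $c_ks^{k-4}/\ell^6$ pieces to capture half the energy of $x$.

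### 5.2 High-Dimensional Graphs

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\Delta$, and set $\Theta^2=(d^2/n)\sum_{i\ge2}\lambda_i^{-2}$. This quantity is bounded for complete graphs, expanders, hypercubes, and tori of fixed dimension at least five. When it is bounded, one Laplacian solve determines the threshold.

**Corollary 14.** *On a vertex transitive graph,*
$$
\frac1{(\Theta+2)^2}\max\Big\{\frac{|x(V)|}{\sqrt n},\ d\|\Delta^\dagger x\|_\infty\Big\}\le\|x\|_{\rm pr}\le\frac{|x(V)|}{\sqrt n}+2d\|\Delta^\dagger x\|_\infty.
$$

For example, on the hypercube let $x=\pm\mu/\sqrt n$ according to the first coordinate. Then $\Delta x=2x$, so the detector needs $\mu/\sigma\ge n^{1/2-o(1)}$, even with polynomially many trees. The test based on $\|y\|^2$ ignores the graph and needs only $\mu/\sigma=\omega(n^{1/4})$.

## 6 Discussion

On vertex transitive graphs, UST wavelets respond to the same signals as a scan over PageRank vectors, up to logarithmic factors. This explains both why they outperform their cut-size guarantee on low-dimensional lattices and why they miss simple signals in high dimensions.

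Two points remain open. Our logarithmic exponents are not optimized, and they are too large to reveal any logarithmic correction in dimension four. Also, for an arbitrary signal we prove the lower bound for one tree only with inverse polylogarithmic probability. We do not know whether it holds with probability tending to one, as it does for the cubes of Corollary 13.

## A Proofs for Section 2

We begin with an estimate that is used twice. Consider a killed walk with symmetric Green function $g$, whose row sums are at most $t$. Its local times satisfy Kac's formula [13],
$$
\mathbb E_u[L(w)L(w')]=(g(u,w)+g(u,w'))\,g(w,w').
$$
For independent copies started at $u$ and $v$, let $\mathcal I=\sum_wL(w)L'(w)$. Multiplying the two formulas and summing over $v$ gives
$$
\sum_v\mathbb E_{u,v}\mathcal I^2\le2t\sum_{w,w'}(g(u,w)+g(u,w'))g(w,w')^2\le4t^2\max_w\|g\delta_w\|^2.\tag{8}
$$

### A.1 Proof of Lemma 2

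(a) Take independent walks $X,Y$ from $u,v$, killed at rate $q$, so that $g=K_q/q$. On the event that both are alive and $X_s=Y_t=w$,
$$
\mathbb E[\mathcal I\mid X[0,s],Y[0,t]]\ge\|g\delta_w\|^2\ge\beta_-(q)^2/q^2.
$$
Cairoli's inequality for independent filtrations [6] says that the supremum of these conditional expectations over rational $s,t$ has second moment at most $16\,\mathbb E\mathcal I^2$. If the paths meet, they almost surely do so at a pair of rational times. By (8),
$$
\mathbb E_u\operatorname{cap}(X[0,\zeta_q))=\sum_v\mathbb P_{u,v}\{\text{the paths meet}\}\le\frac{16q^4}{\beta_-(q)^4}\cdot\frac{4\beta_+(q)^2}{q^4}.
$$

For $q=d$, we have $\operatorname{cap}(\{w\})=\sum_vK_d(v,w)/K_d(w,w)\le2$. The killed walk visits at most two vertices on average, so $M(d)\le4$.

(b) Write $M=M(q)$. Fix $s\ge1$, let $W=\{H_S\le s/q\}\setminus S$, and put $Z=\operatorname{cap}(X[0,\tau_S)\cap W)$.

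For a walk started in $W$, divide time by an independent Poisson process of rate $q$. On average at most $1+s$ intervals begin before $\tau_S$. Each contributes conditional expected capacity at most $M$. So $\mathbb EZ\le2sM$, and by the strong Markov property this holds from every starting point.

The accumulated capacity has jumps of size at most $M$. Each time it first exceeds a multiple of $5sM$, the rest of the walk must contribute more than $4sM$ to exceed the next multiple. By subadditivity and Markov's inequality, this has conditional probability at most $1/2$. Thus $\mathbb P\{Z>5isM\}\le2^{-i}$.

The supremum defining $\Lambda_S$ is attained at $s=1$ or at one of the values $qH_S(v)$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 3

Optional stopping gives $u\le f$, with equality on $\gamma$. Hence $\chi=(\Delta u)|_{V\setminus S}$ is nonnegative and supported on $\gamma$. Let $\Delta_S$ be the principal submatrix of $\Delta$ on $V\setminus S$, and put $g=(qI+\Delta_S)^{-1}$. Extend functions by zero on $S$.

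Since $K_qu\ge qgu$, we have $(I-K_q)u\le u-qgu=g\chi$. The entries of $(I-K_q)u$ sum to zero, so
$$
\|(I-K_q)u\|_1\le2\langle\mathbf 1,g\chi\rangle=2\nu(\gamma),\qquad\text{where }\nu(w)=\chi(w)\,(g\mathbf 1)(w).
$$

Let $\gamma'\subseteq\gamma$. The function $g(\chi\mathbf 1_{\gamma'})$ is at most $u\le1$. By the strong Markov property, its value at $v$ is then at most $\mathbb P_v\{\tau_{\gamma'}<\zeta_q\}$. Summing over $v$ gives $\nu(\gamma')\le\operatorname{cap}(\gamma')$.

On $V\setminus S$, let $\varrho=H_S/(g\mathbf 1)$. Since $(g\mathbf 1)(v)=\mathbb E_v[\tau_S\wedge\zeta_q]$, we have $\varrho\ge\max(1,qH_S)$. Therefore $\nu\{\varrho\le s\}\le s\Lambda_S(\gamma)$ for every $s>0$. We may assume $\gamma\neq\emptyset$, and then
$$
\|u\|_1=\langle H_S,\chi\rangle=\int_0^\infty\nu\{\varrho>s\}\,ds\ge\int_0^\infty\big(\nu(\gamma)-s\Lambda_S(\gamma)\big)_+\,ds=\frac{\nu(\gamma)^2}{2\Lambda_S(\gamma)}.
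$$
Combining the two displays proves the lemma. ∎

## B Proofs for Section 3

*Proof of Lemma 5.* Each centroid round reduces a subtree of size $m$ to parts of size at most $\lceil m/2\rceil$. So there are at most $\lceil\log_2n\rceil$ rounds, and the binary hierarchy has depth $O(\ell^2)$.

The *hull* of a vertex set is the smallest subtree of $\mathcal T$ containing it. The two sides of any split have edge-disjoint hulls. Consequently, so do all the sets at a given depth.

(a) Let $A$ be a cell. If $\langle b_U,\mathbf 1_A\rangle\ne0$, then $U$ meets $A$ and the hull of $U$ contains a boundary edge of $A$. This happens for at most two sets $U$ at each depth. So $B\mathbf 1_A$ has $O(\ell^2)$ nonzero entries, and $|x(A)|\le C\ell\sqrt{|A|}\,\|Bx\|_\infty$.

For the other inequality, take any $j\ge1$ vertices and add the branch points of their hull. The resulting set $Z$ has at most $2j$ vertices. Each component of $\mathcal T\setminus Z$ has at most two boundary edges, since three would produce a branch point inside it. These components and the vertices of $Z$ partition $V$ into $O(jd_{\mathcal T})$ cells. Choosing one endpoint of each cut edge proves the assertion in Remark 6.

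Every boundary edge of a set $U$ in the hierarchy touches one of the $O(\ell)$ centroids chosen above it. (In a subtree with two vertices, count either one as the centroid.) So $U$ is a disjoint union of $O(\ell d_{\mathcal T})$ cells, and Cauchy–Schwarz gives $|x(U)|\le C\sqrt{\ell d_{\mathcal T}|U|}\,D_{\mathcal T}(x)$. Finally,
$$
|\langle b_U,x\rangle|\le\frac{|x(U_1)|}{\sqrt{|U_1|}}+\frac{|x(U_2)|}{\sqrt{|U_2|}},
$$
and the constant vector is covered because $V$ is a cell.

(b) For each $U$ that is split, let $\mathcal P_U$ consist of the parts meeting $U$, with one largest such part omitted. Since $\sum_{A\in\mathcal P}\langle b_U,\mathbf 1_A\rangle=0$,
$$
\sum_{A\in\mathcal P}|\langle b_U,\mathbf 1_A\rangle|\le2\sum_{A\in\mathcal P_U}\sqrt{|A|}=2\int_0^\infty(k_U(s)-1)_+\,ds.
$$
Here a part is called *large* if $\sqrt{|A|}>s$, and $k_U(s)$ is the number of large parts meeting $U$.

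Fix a depth and a value of $s$, and contract every part of $\mathcal P$. The hulls at this depth become edge-disjoint subtrees of a tree. Add them one at a time to the graph with no edges. There are no cycles, so the vertices of each new hull lie in distinct current components. Adding the hull of $U$ therefore reduces the number of components containing a large part by at least $(k_U(s)-1)_+$.

It follows that $\sum_U(k_U(s)-1)_+$ is at most the number of large parts. Integrating over $s$, each depth contributes at most $2\sum_A\sqrt{|A|}$. The constant vector contributes $\sqrt n\le\sum_A\sqrt{|A|}$. ∎

## C Proofs for Section 4

Run Wilson's algorithm with killing rate $r$ from independent uniform vertices $v_1,v_2,\dots$. Let $H_j(u)=\mathbb E_u[\tau_{S_j}\wedge\zeta_r]$, computed with $S_j$ held fixed. These functions decrease with $j$, and $H_0=1/r$.

**Lemma 15.** *Let $r\le q\le r\sqrt n$ and $J\ge C_0\ell^2n\beta_+(q)^2$, where $C_0$ is a sufficiently large constant. Then $\max_uH_J(u)\le1/q$ with probability at least $1-1/n$.*

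*Proof.* Condition on $S_j$ and write $H=H_j$. Suppose that $t\ge1/q$, that $\max H\le t$, and that $H(u)>3t/4$. We first show that
$$
\mathbb E[H_{j+1}(u)\mid S_j]\le H(u)-\varepsilon t,\qquad\varepsilon=\frac{2^{-16}}{n\beta_+(q)^2}.\tag{9}
$$

Kill all walks at rate $r$ and on hitting $S_j$, and let $g$ be their Green function. Its row sums, and hence its operator norm, are at most $t$. Put $g'=(t^{-1}I+g^{-1})^{-1}$. Then $g=(I+g/t)g'$, and $0\le g'\le tK_{1/t}$ entrywise. By (1),
$$
\|g\delta_w\|\le2t\beta_+(q).\tag{10}
$$

Let $W=\{H\ge t/2\}$ and $W'=\{H\ge t/4\}$. By the strong Markov property, a walk from $u$ spends expected time at least $t/4$ in $W$. Likewise, a walk from any $w\in W$ runs for expected time at least $t/4$ before it leaves $W'$ or dies.

Take independent walks $X$ from $v$ and $Y$ from $u$. Let $\mathcal I_1$ be the Lebesgue measure of the set of pairs $(s,s')$ such that
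$$
X_s=Y_{s'}\in W\quad\text{and}\quad X[0,s]\subseteq W'.
$$
The Green function $g_{W'}$ of the walk also killed on leaving $W'$ is symmetric. Hence
$$
\sum_v\mathbb E\mathcal I_1=\sum_{w\in W}g(u,w)\sum_vg_{W'}(w,v)\ge t^2/16.
$$

We now use the exchange argument of [15]. For such a pair $(s,s')$, let $\pi$ be the loop erasure of $X[0,s]$, indexed from $v$. Let $i_X$ be the least index of a vertex of $\pi$ visited by $X$ from time $s$ on. Define $i_Y$ in the same way for $Y$ from time $s'$ on. Given the two pasts, $i_X$ and $i_Y$ are independent and identically distributed. So $i_Y\le i_X$ with conditional probability at least $1/2$.

The segment of $\pi$ up to index $i_X$ survives in the final loop erasure $\gamma$ of $X$. Thus $i_Y\le i_X$ implies that $Y$ visits $\gamma\cap W'$. Let $\mathcal I_2$ measure the pairs that also satisfy $i_Y\le i_X$. Then $\sum_v\mathbb E\mathcal I_2\ge t^2/32$. By (8) and (10), $\sum_v\mathbb E\mathcal I_2^2\le16t^4\beta_+(q)^2$. Cauchy–Schwarz gives
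$$
\sum_v\mathbb P\{Y\text{ visits }\gamma\cap W'\}\ge2^{-14}\beta_+(q)^{-2}.
$$
At its first visit to $\gamma\cap W'$, the walk $Y$ has expected remaining lifetime at least $t/4$. All of that time is removed when $\gamma$ is added to $S_j$. Averaging over $v$ proves (9).

Once $\max H_j\le t$, inequality (9) shows that the mean of $H_j(u)\mathbf 1\{H_j(u)>3t/4\}$ contracts by a factor $1-\varepsilon$ at each step. After $\lceil b\ell/\varepsilon\rceil$ further steps, the maximum is at most $3t/4$, except with probability $2n^{1-b}$. Passing from $t=1/r$ to $t\le1/q$ takes $O(\ell)$ such stages. Choose $b$ to be a large constant. ∎

*Proof of Lemma 7.* For $m\ge1$, put $\theta=C_1\ell\beta_+(r)\sqrt m$, with $C_1$ large. We claim that, for all $u,u'$,
$$
\mathbb P\{A_u\ne A_{u'},\ |A_u|\le m,\ |A_{u'}|\le m\}\le4\theta^2.\tag{11}
$$
We may assume $\theta<1$. By (1), $m\le n/4$ and $\theta\ge n^{-1/2}$. Set $q=r/\theta$ and $J=\lfloor n/(4m)\rfloor\ge n/(8m)$. Again by (1), $\beta_+(q)\le(C_1\ell\sqrt m)^{-1}$, so Lemma 15 applies.

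A walk from $u$ dies before hitting $S_J$ with probability $rH_J(u)$. Thus $\phi=r\max H_J\le1$ satisfies $\mathbb E\phi^2\le\theta^2+1/n\le2\theta^2$.

Continue Wilson's algorithm from $u$ and then from $u'$. If their components are distinct and avoid $v_1,\dots,v_J$, both walks must die before hitting $S_J$. This has probability at most $\mathbb E\phi^2$. On the other hand, the forest is independent of $v_1,\dots,v_J$, and these points avoid a given set of at most $2m$ vertices with probability at least $1/2$. This proves (11).

Let $Y_m=\sum_uw_u\mathbf 1\{|A_u|\le m\}$. Separating pairs in the same component from pairs in different components gives
$$
\mathbb EY_m^2\le m\|w\|^2+4\theta^2\le Cm\ell^2\beta_+(r)^2.
$$
Finally, $\sum_uw_u|A_u|^{-1/2}\le\sqrt2\sum_mm^{-1/2}Y_m$, where $m$ runs over the powers of two in $[1,2n]$. The triangle inequality in $L^2$ finishes the proof. ∎

## D Proofs for Section 5

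### D.1 Proof of Corollary 13

Constants here depend on $k$. Let $x_0=\mathbf 1_Q-(|Q|/n)\mathbf 1$. Then $s^k/2\le\|x_0\|^2\le s^k$ and $\|x_0\|_1=2\|x_0\|^2$. The eigenvalue of the torus at frequency $j\in\mathbb Z^k\cap(-L/2,L/2]^k$ is at least $c|j|^2/L^2$. So the heat kernel $P_t=e^{-t\Delta}$ satisfies
$$
|P_t(u,v)-1/n|\le\frac1n\sum_{i\ge2}e^{-t\lambda_i}\le C\min(1,t^{-k/2}).\tag{12}
$$

For $k\le4$, the upper bound is just $\|Bx\|_\infty\le\mu$. For $k\ge5$, (12) gives
$$
\|\Delta^\dagger x_0\|_\infty\le\int_0^\infty\min(1,Cs^kt^{-k/2})\,dt\le Cs^2.
$$
By Theorem 1, $D_{\mathcal T}(x_0)\le C\ell^3s^2$ with high probability. Lemma 5(a) then gives the upper bound.

For the lower bound, (12) yields, at $q=s^{-2}$,
$$
\beta(q)^2=q^2\int_0^\infty te^{-qt}P_t(v,v)\,dt\le C\ell\,s^{-\min(k,4)}.
$$
Translation by $h\in\mathbb Z^k$ moves at most $s^{k-1}\|h\|_1$ points of $Q$ out of $Q$. Each coordinate of the displacement of the walk at time $\zeta_r$ has variance $2/r$. Hence
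$$
x_0^\top(I-K_r)x_0=\sum_{v\in Q}\mathbb P_v\{X_{\zeta_r}\notin Q\}\le ks^{k-1}\sqrt{2/r}.
$$
Theorem 11 therefore applies with $\eta=1/\ell$ and $r=C\ell^2/s^2$. By (1), $\beta(r)\le C\ell^{5/2}s^{-\min(k,4)/2}$. Thus $\|Bx_0\|_\infty\ge c\,\ell^{-10}s^{\min(k,4)/2}$ with probability at least $1-1/\ell$. Rescaling $x_0$ completes the proof. ∎

### D.2 Proof of Corollary 14

We have $K_qx=n^{-1}x(V)\mathbf 1+q(I-K_q)\Delta^\dagger x$ and $\beta(q)\ge K_q(v,v)\ge q/(q+d)$. The absolute row sums of $I-K_q$ equal $2(1-K_q(v,v))\le2d/(q+d)$. Together with (1), these facts give the upper bound.

For the lower bound, take $q=d/\sqrt n$. Transitivity gives
$$
\beta(q)^2=\frac1n\operatorname{tr}K_q^2\le\frac{1+\Theta^2}n,\qquad\|\Delta^\dagger\delta_v\|_1\le\sqrt n\,\|\Delta^\dagger\delta_v\|=\frac{\sqrt n\,\Theta}d.
$$
Now $\Delta^\dagger=(\Delta^\dagger+q^{-1}\Delta^\dagger\Delta)K_q$, and $\Delta^\dagger\Delta$ has absolute row sums at most two. Therefore
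$$
d\|\Delta^\dagger x\|_\infty\le\sqrt n\,(\Theta+2)\,\beta(q)\|x\|_{\rm pr}\le(\Theta+2)^2\|x\|_{\rm pr}.
$$
The bound on $|x(V)|/\sqrt n$ was noted in Section 1.2. ∎
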